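# Convex decompositions of relaxed inverse optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many convex sets are needed to cover the feasible set of an $\varepsilon$-relaxed inverse optimal control problem with $n$ parameters and box constraints, if these sets may violate the relaxed value function constraint by $\delta$. Piecewise affine approximation of the value function uses of order $\delta^{-n/2}$ sets. We show that $O((\varepsilon+\delta)^{n/6}\delta^{-n/2})$ sets suffice, with no assumption on the active sets. This order is optimal for every Poisson instance with a regular free boundary that is moved by all parameter directions. For the unrelaxed problem, the exponent thus drops from $n/2$ to $n/3$. Covers which subdivide only the parameter set obey a different law, which we also determine. Finally, we find the worst-case order of the logarithm of these numbers when $n$ is unrestricted.

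**MSC:** 49M20, 49N45, 90C11, 90C26

## 1 Introduction

A bilevel optimization problem requires some of its variables to solve a second problem, the lower-level problem, in which the other variables act as parameters, see [7]. Inverse optimal control is the case where the lower level is an optimal control problem whose parameters are to be recovered from observations. A single-level formulation is obtained by demanding that the lower-level objective does not exceed its optimal value $\varphi(x)$. This constraint is nonconvex and violates the usual constraint qualifications.

A classical remedy for the second defect is to admit $\varepsilon$-optimal lower-level solutions, see [12, 13], and [8, 18] for inverse optimal control. Mefo Kue, Mehlitz, and Raasch [15] recently proposed a penalty-type method for finding stationary points of this relaxation when a desired state with $n$ parameters is to be identified. They contrast it with the global methods of [8, 10], which replace $\varphi$ by a piecewise affine interpolant and solve one convex problem per simplex. They point out that the global approach could be extended to the relaxed problem, but that it is expensive and limited to small $n$.

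In this paper, we ask how much of that expense is inherent: *of how many convex problems does the relaxed problem consist?* Let $Z_\varepsilon$ be its feasible set, and let $N(\varepsilon,\delta)$ be the least number of convex sets whose union lies between $Z_\varepsilon$ and $Z_{\varepsilon+\delta}$. Let $N_X(\varepsilon,\delta)$ be the corresponding number when only the parameter set is subdivided, as in [8, 10]. Interpolating $\varphi$ bounds both numbers by $O(\delta^{-n/2})$ and cannot do better, see Remark 3.6. We prove that the true orders are as follows.

| Regime | $N(\varepsilon,\delta)$ | $N_X(\varepsilon,\delta)$ |
|---|---|---|
| $\varepsilon\le\delta$ | $\delta^{-n/3}$ | $\delta^{-n/3}$ |
| $\varepsilon^2\le\delta\le\varepsilon$ | $\varepsilon^{n/6}\delta^{-n/2}$ | $\varepsilon^{n/3}\delta^{-2n/3}$ |
| $\delta\le\varepsilon^2$ | $\varepsilon^{n/6}\delta^{-n/2}$ | $\delta^{-n/2}$ |

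The upper bounds need neither strict complementarity nor any regularity of the active sets. The lower bounds hold, for small $\varepsilon$, for each Poisson instance which is nondegenerate at a single parameter. In particular, subdividing only the parameter set is suboptimal when $\delta\ll\varepsilon\ll1$. For the Poisson equation in dimension $d\le3$ with bounded desired states, we also show that the worst case of $\log N(\varepsilon,\delta)$ over all $n$ is of order $\delta^{-d/4}$.

We know of no earlier lower bounds for these numbers, and of no upper bound below $\delta^{-n/2}$. For finite-dimensional controls, $Z_0$ splits into finitely many convex pieces [5], but their number depends on the discretization. Exact mixed-integer representability of finite-dimensional bilevel feasible sets is studied in [3], and approximate mixed-integer models of quadratic constraints in [4].

Several of our tools are borrowed. Convexification by adding a quadratic function is standard in global optimization [1]. Our lower bounds use the midpoint argument of Lubin, Vielma, and Zadik [14]. The central covering result, Proposition 4.2, combines Minty's parametrization of monotone graphs [16], used as in Dudley's approximation of convex bodies [9], with an idea from the implicit function theorem for delta-convex mappings of Veselý and Zajíček [17].

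Section 2 fixes notation, and Section 3 introduces the problem. The covers are constructed in Section 4 and shown to be optimal in Section 5. Section 6 concludes.

## 2 Notation

We write $|x|$ for the Euclidean norm and $\mathbb B(x,r)$ for closed Euclidean balls. Derivatives of scalar functions are identified with gradients. By comparison of volumes, a ball of radius $r$ in an $n$-dimensional normed space can be covered by at most $(1+2r/\rho)^n$ balls of radius $\rho$ centered in it. It also contains at least $(r/\rho)^n$ points with mutual distances at least $\rho$.

For a finite measure space $\Omega$ and a measurable set $\Gamma\subset\Omega$, the symbols $|\Gamma|$ and $1_\Gamma$ denote its measure and characteristic function. The norms of $L^2(\Omega)$, $L^2(\Gamma)$, and $L^\infty(\Omega)$ are $\|\cdot\|$, $\|\cdot\|_\Gamma$, and $\|\cdot\|_\infty$. Inner products are written $\langle\cdot,\cdot\rangle$. The set of measurable functions $\theta\colon\Omega\to[0,1]$ is called $\Theta$, and we identify each $\theta$ with its multiplication operator. We set $t_+:=\max\{t,0\}$.

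The letters $c$ and $C$ denote positive constants which depend only on the problem data and may change from line to line.

## 3 Problem statement and properties

We consider the model of [15] with box constraints. After eliminating the state by means of the control-to-state operator $S$, the lower-level problem reads

$$
\min_u\ f(x,u):=\tfrac12\|Su-Ex\|_{\mathcal V}^2+\tfrac\sigma2\|u\|^2\quad\text{s.t.}\quad u\in U_{\rm ad}. \tag{LL$(x)$}
$$

Let $\varphi(x)$ be its optimal value, and put $g(x,u):=f(x,u)-\varphi(x)$. For $\varepsilon\ge0$ and a continuous convex function $F$, the relaxed inverse optimal control problem is

$$
\min_{x,u}\ F(x,Su,u)\quad\text{s.t.}\quad (x,u)\in Z_\varepsilon:=\{(x,u)\in X_{\rm ad}\times U_{\rm ad}\mid g(x,u)\le\varepsilon\}. \tag{IOC$_\varepsilon$}
$$

The following assumption is in force throughout.

**Assumption 3.1.** The set $X_{\rm ad}\subset\mathbb R^n$ is nonempty, convex, and compact. For a finite measure space $\Omega$ and functions $u_a\le u_b$ in $L^2(\Omega)$, we have $U_{\rm ad}=\{u\in L^2(\Omega)\mid u_a\le u\le u_b\}$. The space $\mathcal V$ is a Hilbert space, $\sigma>0$, and $E\colon\mathbb R^n\to\mathcal V$ and $S\colon L^2(\Omega)\to\mathcal V$ are linear and continuous. The adjoint $S^*$ maps $\mathcal V$ continuously into $L^\infty(\Omega)$.

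The main example is the *Poisson setting*. Here $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, $d\le3$, $\mathcal V=L^2(\Omega)$, and $S=(-\Delta)^{-1}$ with homogeneous Dirichlet conditions. Then $S=S^*$ maps $L^2(\Omega)$ continuously into $C(\bar\Omega)$, see [11, Chapter 8]. This includes the numerical example of [15].

**Definition 3.2.** Let $\varepsilon\ge0$ and $\delta>0$.

(a) $N(\varepsilon,\delta)$ is the least number of convex sets $C_i$ with $Z_\varepsilon\subset\bigcup_iC_i\subset Z_{\varepsilon+\delta}$.

(b) A set $T\subset X_{\rm ad}$ is a *cell* if $\operatorname{conv}\{(x,u)\in Z_\varepsilon\mid x\in T\}\subset Z_{\varepsilon+\delta}$. The least number of cells covering $X_{\rm ad}$ is $N_X(\varepsilon,\delta)$.

Clearly, $N\le N_X$. The sets $C_i$ may be taken closed. Minimizing $F$ over each of them then yields a point of $Z_{\varepsilon+\delta}$ whose objective value is at most the optimal value of (IOC$_\varepsilon$).

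Replacing $(S,E,\varepsilon,\delta)$ by $(\sigma^{-1/2}S,\sigma^{-1/2}E,\varepsilon/\sigma,\delta/\sigma)$, we assume $\sigma=1$ from now on. This affects only constants, since the restrictions $\varepsilon,\delta\le1$ below can be replaced by any fixed bound. In the Poisson setting, $S$ becomes a positive multiple of $(-\Delta)^{-1}$.

### 3.1 The lower-level problem

We use the following result from [8, Lemmas 4.1 and 4.3], see also [15, Section 3.1].

**Proposition 3.3.** For every $x\in\mathbb R^n$, (LL$(x)$) has a unique solution $u(x)$. The function $\varphi$ is continuously differentiable with $\varphi'(x)=E^*(Ex-Su(x))$.

Set $K:=S^*S$, $Q:=I+K$, $q:=S^*E$, and $\|v\|_Q^2:=\langle Qv,v\rangle$. Then

$$
g(x,u)=\tfrac12\|u\|_Q^2-\langle qx,u\rangle+\psi(x),\qquad \psi(x):=\tfrac12\|Ex\|_{\mathcal V}^2-\varphi(x). \tag{3.1}
$$

The function $\psi$ is a supremum of affine functions, hence convex, and $\psi'(x)=q^*u(x)$. Let $P$ be the pointwise projection onto $[u_a,u_b]$, and define

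$$
w(x):=qx-Ku(x),\qquad \lambda(x):=w(x)-u(x)=qx-Qu(x).
$$

The solution $u(x)$ is characterized by the equation $u=P(qx-Ku)$. Equivalently, $\lambda(x)$ is normal to $U_{\rm ad}$ at $u(x)$. Expanding (3.1) at $u(x)$ gives, for $u\in U_{\rm ad}$,

$$
g(x,u)=\langle\lambda(x),u(x)-u\rangle+\tfrac12\|u-u(x)\|_Q^2\ \ge\ \tfrac12\|u-u(x)\|^2. \tag{3.2}
$$

Monotonicity of the normal cone gives

$$
\|u(x')-u(x)\|_Q^2\le\langle q(x'-x),u(x')-u(x)\rangle. \tag{3.3}
$$

**Lemma 3.4.**

(a) The operator $K\colon L^2(\Omega)\to L^\infty(\Omega)$ is compact.

(b) There are constants $M,L\ge1$ with the following properties. For every $\theta\in\Theta$, the operator $I+K\theta$ is invertible on $L^2(\Omega)$ and on $L^\infty(\Omega)$. Its inverse has norm at most $M$ on $L^\infty(\Omega)$, and $(I+K\theta)^{-1}K$ is self-adjoint. The operators $W_\theta:=(I+K\theta)^{-1}q$ satisfy, for $\theta,\theta'\in\Theta$ and $h\in\mathbb R^n$,

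$$
\|W_\theta h\|_\infty\le L|h|,\qquad \|W_{\theta'}h-W_\theta h\|_\infty\le C\|(\theta-\theta')W_\theta h\|. \tag{3.4}
$$

(c) For $x,x'\in\mathbb R^n$, there is a *secant slope* $\theta'\in\Theta$ with $u(x')-u(x)=\theta'\,(w(x')-w(x))$. Every secant slope satisfies $w(x')-w(x)=W_{\theta'}(x'-x)$. In particular, $\|w(x')-w(x)\|_\infty\le L|x'-x|$.

*Proof.* (a) Let $s$ be the norm of $S^*\colon\mathcal V\to L^\infty(\Omega)$, and let $v_1,\dots,v_m\in\mathcal V$ be orthonormal. Almost everywhere, $|\sum_ia_iS^*v_i|\le s|a|$ holds for all $a\in\mathbb Q^m$. Hence $\sum_i|S^*v_i|^2\le s^2$ almost everywhere. Thus $S$ has Hilbert–Schmidt norm at most $s|\Omega|^{1/2}$ and is compact, which implies the claim.

(b) Since $K$ is positive semidefinite, $I+\theta^{1/2}K\theta^{1/2}$ has an inverse of norm at most $1$ on $L^2(\Omega)$. All assertions follow from

$$
(I+K\theta)^{-1}=I-K\theta^{1/2}(I+\theta^{1/2}K\theta^{1/2})^{-1}\theta^{1/2},\qquad W_{\theta'}-W_\theta=(I+K\theta')^{-1}K(\theta-\theta')W_\theta .
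$$

(c) A secant slope exists because $P$ is pointwise nondecreasing and nonexpansive. Insert it into $w(x')-w(x)=q(x'-x)-K(u(x')-u(x))$. ∎

### 3.2 A first convex cover

**Proposition 3.5.** If $qX_{\rm ad}$ is covered by $m$ balls of radius $\sqrt{2\delta}$ in $L^2(\Omega)$, then $N_X(\varepsilon,\delta)\le m$. In particular, $N_X(\varepsilon,\delta)\le C\delta^{-n/2}$ for $\delta\le1$.

*Proof.* By (3.1), the function

$$
g(x,u)+\tfrac12\|qx\|^2=\tfrac12\langle Ku,u\rangle+\tfrac12\|u-qx\|^2+\psi(x)
$$

is convex. Hence $g(x,u)+\frac12\|qx-v\|^2$ is a convex majorant of $g$ for every $v\in L^2(\Omega)$. It is at most $\varepsilon+\delta$ at those points of $Z_\varepsilon$ where $\|qx-v\|^2\le2\delta$. Therefore $\{x\in X_{\rm ad}\mid\|qx-v\|^2\le2\delta\}$ is a cell. ∎

**Remark 3.6.** From (3.3), one obtains $\|Su(x')-Su(x)\|_{\mathcal V}\le\frac{\|S\|^2}{1+\|S\|^2}\|E(x'-x)\|_{\mathcal V}$. By Proposition 3.3, $\varphi$ is therefore strongly convex if $E$ is injective. A simplex on which $\varphi$ is within $\delta$ of an affine function then has diameter $O(\sqrt\delta)$. If $X_{\rm ad}$ has interior points, piecewise affine approximation of $\varphi$ to accuracy $\delta$ thus needs at least $c\delta^{-n/2}$ simplices.

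## 4 Construction of convex covers

Section 4.1 isolates the nonconvex part of $g$ near a given parameter and measures it by a local norm. Section 4.2 shows that few balls of these norms cover $X_{\rm ad}$. The upper bounds follow in Section 4.3.

### 4.1 A local model

Fix $x_0\in\mathbb R^n$ and a width $\beta>0$, and write $u_0,w_0,\lambda_0$ for $u(x_0),w(x_0),\lambda(x_0)$. We introduce

$$
\Gamma:=\{\min(|w_0-u_a|,|w_0-u_b|)\le\beta\},\qquad \Gamma':=\{\beta/2<|\lambda_0|\le\beta\},\qquad \mathcal A:=\{|\lambda_0|>\beta\}.
$$

Then $\Gamma'\subset\Gamma$ and $\Gamma\cap\mathcal A=\emptyset$. We write $\Gamma(x_0,\beta)$ when the arguments matter. The model treats the bounds as active only on $\mathcal A$. Accordingly, let

$$
\theta:=1-1_{\mathcal A},\qquad W:=W_\theta,\qquad D:=\theta W,\qquad |h|_{x_0,\beta}^2:=|h|^2+\beta^{-1}\|Wh\|_\Gamma^2 .
$$

The definition of $W$ yields

$$
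QD=q-1_{\mathcal A}W. \tag{4.1}
$$

With $h:=x-x_0$, set

$$
\ell(u):=\langle\lambda_0,u_0-u\rangle,\qquad R(x):=\psi(x)-\psi(x_0)-\langle qh,u_0\rangle-\tfrac12\|Dh\|_Q^2 .
$$

By (3.1), we have $g(x,u)-g(x_0,u)=\langle qh,u_0-u\rangle+\frac12\|Dh\|_Q^2+R(x)$. Together with (3.2) and (4.1), this gives the exact decomposition

$$
g(x,u)=\ell(u)+\tfrac12\|u-u_0-Dh\|_Q^2+\langle1_{\mathcal A}Wh,u_0-u\rangle+R(x). \tag{4.2}
$$

The first two terms are convex. For $u\in U_{\rm ad}$, we have $\ell(u)=\int_\Omega|\lambda_0|\,|u-u_0|$, so the third term obeys

$$
|\langle1_{\mathcal A}Wh,u_0-u\rangle|\le\frac{L|h|}{\beta}\,\ell(u). \tag{4.3}
$$

The next lemma controls the fourth term.

**Lemma 4.1.** There is $C_0>0$, independent of $x_0$ and $\beta$, such that all $x,x'\in\mathbb B(x_0,\beta/(2L))$ satisfy, with $h:=x'-x$,

$$
\|Wh\|_\Gamma\le C_0\|w(x')-w(x)\|_\Gamma, \tag{4.4}
$$

$$
-C_0\|Wh\|_\Gamma^2\le\langle R'(x')-R'(x),h\rangle\le-\|Wh\|_{\Gamma'}^2 . \tag{4.5}
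$$

Consequently, on this ball, $R$ is concave, $R+\frac{C_0\beta}2|\cdot-x_0|_{x_0,\beta}^2$ is convex, and

$$
-\tfrac{C_0\beta}{2}|x-x_0|_{x_0,\beta}^2\le R(x)\le0 . \tag{4.6}
$$

*Proof.* Both $w(x)$ and $w(x')$ are uniformly within $\beta/2$ of $w_0$. Hence $v:=u(x')-u(x)$ vanishes on $\mathcal A\cup\Gamma'$, and there is a secant slope $\theta'$ which equals $\theta$ outside $\Gamma$. Put $W':=W_{\theta'}$, so that $W'h=w(x')-w(x)$ and $v=\theta'W'h$. Applying (3.4) in both orders gives

$$
\|Wh\|_\Gamma\le C\|W'h\|_\Gamma,\qquad\|W'h\|_\Gamma\le C\|Wh\|_\Gamma .
$$

The first inequality is (4.4).

Let $\omega_0:=\|Dh\|_Q^2-\langle qh,v\rangle=-\langle R'(x')-R'(x),h\rangle$. Since $v$ and $Dh$ vanish on $\mathcal A$, (4.1) shows $\langle QDh,v\rangle=\langle qh,v\rangle$ and $\|Dh\|_Q^2=\langle qh,Dh\rangle$. Using (3.3), we find

$$
\|Wh\|_{\Gamma'}^2\le\|Dh-v\|_Q^2=\|Dh\|_Q^2-2\langle qh,v\rangle+\|v\|_Q^2\le\omega_0 .
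$$

On the other hand, $qh=(I+K\theta')W'h=(I+K\theta)Wh$, and $K$ is self-adjoint. Therefore

$$
\omega_0=\langle(I+K\theta')W'h,\theta Wh\rangle-\langle(I+K\theta)Wh,\theta'W'h\rangle=\langle(\theta-\theta')Wh,W'h\rangle\le C\|Wh\|_\Gamma^2 .
$$

This proves (4.5). The remaining claims follow from $\|Wh\|_\Gamma^2\le\beta|h|_{x_0,\beta}^2$, $R(x_0)=0$, and $R'(x_0)=0$. ∎

### 4.2 Covering the parameter set by ellipsoids

If $|\Gamma(x_0,\beta)|\le C\beta$ held for all $x_0$, the local norms would be uniformly equivalent to the Euclidean norm. This can fail, for instance where the active set changes its topology. Nevertheless, the number of local balls needed to cover $X_{\rm ad}$ always has at most the Euclidean order.

**Proposition 4.2.** Let $\beta>0$ and $0<r\le\beta/(2L)$. If $x_1,\dots,x_m\in X_{\rm ad}$ satisfy $|x_k-x_i|_{x_i,\beta}>r$ whenever $i<k$, then $m\le C(1+r^{-n})$, where $C$ is independent of $\beta$ and $r$. Hence $X_{\rm ad}$ is covered by at most $C(1+r^{-n})$ ellipsoids $\{x\mid|x-x_i|_{x_i,\beta}\le r\}$.

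*Proof.* The second claim follows from the first by repeatedly choosing a point which is not yet covered. For the first claim, we split $X_{\rm ad}$ into boundedly many parts and construct on each part a bounded monotone map which controls the local norms.

*Step 1: the splitting.* Let $\operatorname{cl}(t):=\max\{-1,\min\{1,t/(2\beta)\}\}$. For $x\in X_{\rm ad}$, define the following functions on $\Omega$:

$$
s_a(x):=1_{\{w(x)>u_a\}},\qquad s_b(x):=1_{\{w(x)>u_b\}},\qquad\theta_x:=s_a(x)-s_b(x)\in\Theta,
$$

$$
\pi(x):=\operatorname{cl}(w(x)-u_a)+\operatorname{cl}(w(x)-u_b),\qquad\chi(x):=s_a(x)+s_b(x)+\pi(x).
$$

We have $\|\chi(x)\|_\infty\le4$. By Lemma 3.4(a), the ball of radius $4$ in $L^\infty(\Omega)$ contains functions $\chi_1,\dots,\chi_J$ such that each of its elements $\chi$ satisfies $\|K(\chi-\chi_j)\|_\infty\le1/M$ for some $j$. The number $J$ does not depend on $\beta$ or $r$. Partition $X_{\rm ad}$ into sets $X_j$ according to such an index for $\chi(x)$. For $x\in X_j$, put

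$$
\xi(x):=(I+K\theta_x)^{-1}K(\chi(x)-\chi_j),\qquad p(x):=W_{\theta_x}^*(\chi(x)-\chi_j)\in\mathbb R^n .
$$

Then $\|\xi(x)\|_\infty\le1$ and $|p(x)|\le8L|\Omega|$.

*Step 2: monotonicity.* Let $x,x'\in X_j$, $h:=x'-x$, and $z:=w(x')-w(x)$. We claim that

$$
\langle p(x')-p(x),h\rangle\ \ge\ \langle\pi(x')-\pi(x),z\rangle\ \ge\ 0 . \tag{4.7}
$$

The second inequality holds because $\operatorname{cl}$ is nondecreasing. For the first, consider the linearization error

$$
e_a:=(w(x')-u_a)_+-(w(x)-u_a)_+-s_a(x)z,
$$

which is nonnegative by convexity, and define $e_b\ge0$ likewise. Since $P(w)=u_a+(w-u_a)_+-(w-u_b)_+$, we have $u(x')-u(x)=\theta_xz+e_a-e_b$. Inserting this into $z=qh-K(u(x')-u(x))$ gives

$$
z=W_{\theta_x}h-(I+K\theta_x)^{-1}K(e_a-e_b).
$$

We test with $\chi(x)-\chi_j$ and use the self-adjointness from Lemma 3.4(b):

$$
\langle\chi(x)-\chi_j,z\rangle=\langle p(x),h\rangle-\langle\xi(x),e_a-e_b\rangle\ge\langle p(x),h\rangle-\int_\Omega(e_a+e_b).
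$$

Now exchange $x$ and $x'$ and add the two inequalities. The terms with $\chi_j$ cancel. The two errors belonging to $u_a$ sum to $(s_a(x')-s_a(x))z$, and similarly for $u_b$. We obtain

$$
\langle p(x')-p(x),h\rangle\ge\langle\chi(x')-\chi(x),z\rangle-\langle s_a(x')+s_b(x')-s_a(x)-s_b(x),z\rangle,
$$

which is (4.7).

*Step 3: counting.* Tile $\mathbb R^n$ by cubes of diameter $\rho:=r/(1+C_0)$. Group the points $x\in X_{\rm ad}$ by the index $j$ and by the cube containing $x+p(x)$. There are at most $C(1+r^{-n})$ groups.

If $x,x'$ lie in the same group, then $|h+p(x')-p(x)|^2\le\rho^2$. Expanding the square and using (4.7), we get

$$
|h|\le\rho,\qquad\langle\pi(x')-\pi(x),z\rangle\le\rho^2/2 .
$$

In particular, $\|z\|_\infty\le\beta/2$. At each point of $\Gamma(x,\beta)$, one of the two arguments of $\operatorname{cl}$ therefore lies in $[-2\beta,2\beta]$ for both $x$ and $x'$. Hence $(\pi(x')-\pi(x))z\ge z^2/(2\beta)$ on $\Gamma(x,\beta)$, and this product is nonnegative elsewhere. It follows that $\|z\|_{\Gamma(x,\beta)}^2\le\beta\rho^2$. By (4.4),

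$$
|h|_{x,\beta}^2\le(1+C_0^2)\rho^2\le r^2 .
$$

Thus no group contains two of the points $x_i$. ∎

### 4.3 Upper bounds

**Theorem 4.3.** For all $\varepsilon\in[0,1]$ and $\delta\in(0,1]$,

$$
N(\varepsilon,\delta)\le C\,\frac{(\varepsilon+\delta)^{n/6}}{\delta^{n/2}},\qquad N_X(\varepsilon,\delta)\le C\min\left\{\frac1{\delta^{n/2}},\ \frac{(\varepsilon+\delta)^{n/3}}{\delta^{2n/3}}\right\}.
$$

*Proof.* We begin with $N$. Let $r:=(\varepsilon+\delta)^{1/3}$, $\beta:=2Lr$, and $\tau:=C_0\beta$. Proposition 4.2 covers $X_{\rm ad}$ by at most $Cr^{-n}$ ellipsoids. Fix one of them, $\mathcal E$, with center $x_0$. Write $|\cdot|_0$ for $|\cdot|_{x_0,\beta}$ and $(\cdot,\cdot)_0$ for the associated inner product. Define affine maps $m$ and $\zeta$ with values in $\mathbb R^n$ by

$$
\tau\,(m(u),h)_0=\langle1_{\mathcal A}Wh,u_0-u\rangle\quad\text{for all }h\in\mathbb R^n,\qquad\zeta(x,u):=x-x_0-m(u).
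$$

With $h=x-x_0$, (4.2) becomes

$$
g+\tfrac\tau2|\zeta|_0^2=\ell(u)+\tfrac12\|u-u_0-Dh\|_Q^2+\tfrac\tau2|m(u)|_0^2+\Big(R(x)+\tfrac\tau2|h|_0^2\Big). \tag{4.8}
$$

By Lemma 4.1, this function is convex on $\mathcal E\times U_{\rm ad}$.

Let $(x,u)\in Z_\varepsilon$ with $x\in\mathcal E$. From (4.2), (4.3), and (4.6), we get $\varepsilon\ge\frac12\ell(u)-\frac\tau2r^2$, so $\ell(u)\le Cr^3$. Since $|\cdot|\le|\cdot|_0$, (4.3) now gives

$$
|m(u)|_0\le\frac{L\,\ell(u)}{\beta\tau}\le Cr,\qquad\text{hence}\qquad|\zeta(x,u)|_0\le Cr .
$$

Cover the ball $\{|\zeta|_0\le Cr\}$ by $|\cdot|_0$-balls of radius $\rho:=(2\delta/\tau)^{1/2}$ with centers $\zeta_k$. As $r^3\ge\delta$, at most $C(r^3/\delta)^{n/2}$ balls are needed. Consider the sets

$$
C_k:=\big\{(x,u)\in(X_{\rm ad}\cap\mathcal E)\times U_{\rm ad}\ \big|\ g(x,u)+\tfrac\tau2|\zeta(x,u)-\zeta_k|_0^2\le\varepsilon+\delta\big\}.
$$

They are convex, because the constraint function differs from (4.8) by an affine function. They lie in $Z_{\varepsilon+\delta}$ and cover the part of $Z_\varepsilon$ with $x\in\mathcal E$. In total, we use at most $Cr^{-n}(r^3/\delta)^{n/2}=Cr^{n/2}\delta^{-n/2}$ sets, as claimed.

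We turn to $N_X$. The first term of the minimum comes from Proposition 3.5. For the second, apply Proposition 4.2 with

$$
\kappa:=\frac{\delta}{8(\varepsilon+\delta)},\qquad r:=\Big(\frac{\kappa\delta}{3C_0L}\Big)^{1/3},\qquad\beta:=\frac{Lr}\kappa ,
$$

so that $C_0\beta r^2=\delta/3$. For one of the resulting ellipsoids $\mathcal E$, let $G$ be the sum of the first two terms in (4.2). It is convex, and (4.3) and (4.6) give

$$
(1-\kappa)G-\delta/6\le g\le(1+\kappa)G\qquad\text{on }\mathcal E\times U_{\rm ad}.
$$

Thus $G\le(\varepsilon+\delta/6)/(1-\kappa)$ holds on the part of $Z_\varepsilon$ with $x\in\mathcal E$, and hence on its convex hull. On this hull,

$$
g\le(1+4\kappa)(\varepsilon+\delta/6)\le\varepsilon+\delta .
$$

So $X_{\rm ad}\cap\mathcal E$ is a cell, and $N_X\le Cr^{-n}\le C(\varepsilon+\delta)^{n/3}\delta^{-2n/3}$. ∎

**Remark 4.4.**

(a) The sets $C_k$ can be made explicit. The only implicitly known term in (4.8) is the convex function in parentheses. Replace it by the maximum of its tangent planes at a $\rho$-net of $(\mathcal E,|\cdot|_0)$. Since $R$ is concave, this lowers it by at most $\tau\rho^2/2=\delta$. The enlarged sets lie in $Z_{\varepsilon+2\delta}$ and are described within $X_{\rm ad}\times U_{\rm ad}$ by finitely many convex quadratic inequalities. Setting them up takes $O((\varepsilon+\delta)^{n/6}\delta^{-n/2})$ lower-level solves in total, and $n$ linear solves per ellipsoid. We do not estimate the cost of the finite-dimensional search for an uncovered center.

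(b) The number $J$ in Proposition 4.2 can be bounded by means of the Hilbert–Schmidt estimate in Lemma 3.4. Hence the constant in Theorem 4.3 depends only on $n$, $\sigma$, and upper bounds for $|\Omega|$, $\operatorname{diam}X_{\rm ad}$, $\|E\|$, and the norm of $S^*\colon\mathcal V\to L^\infty(\Omega)$. Since $\Omega$ may be a finite set of weighted nodes, the theorem holds uniformly for mass-lumped discretizations along which these quantities stay bounded.

## 5 Sharpness and discussion

In this section, we work in the Poisson setting. We call a subset of $Z_\varepsilon$ *scattered* if the midpoint of any two distinct elements lies outside $Z_{\varepsilon+\delta}$. The cardinality of a scattered set is a lower bound for $N(\varepsilon,\delta)$.

### 5.1 Lower bounds for a fixed instance

Some hypothesis is needed. For example, if the control bounds are never active at $u(x)$, then $u(\cdot)$ is linear on $X_{\rm ad}$, and $Z_\varepsilon$ is convex by (3.2).

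**Assumption 5.1.** The range of $E$ lies in $L^p(\Omega)$ for some $p>d$, and $u_a,u_b\in C^1(\bar\Omega)$ satisfy $u_a<u_b$ on $\bar\Omega$. There is an interior point $\bar x$ of $X_{\rm ad}$ such that, with $\bar w:=w(\bar x)$, $\bar\theta:=1_{\{u_a<\bar w<u_b\}}$, and $\bar W:=W_{\bar\theta}$, the following conditions hold.

(a) The free boundary $\Sigma:=\{\omega\in\bar\Omega\mid\bar w(\omega)\in\{u_a(\omega),u_b(\omega)\}\}$ lies in $\Omega$. For $u_*\in\{u_a,u_b\}$, we have $\nabla(\bar w-u_*)\ne0$ wherever $\bar w=u_*$.

(b) For every $h\neq0$, the function $\bar Wh$ does not vanish identically on $\Sigma$.

By interior $W^{2,p}$ estimates [11, Chapter 9], $x\mapsto w(x)$ is continuous with values in $C^1$ on compact subsets of $\Omega$, so (a) is meaningful. Condition (b) says that every parameter direction moves the free boundary to first order.

**Example 5.2.** Assumption 5.1 can be met for every $n$, $\Omega$, and $\sigma$, and for all constant bounds $u_a<0<u_b$. Choose $0\le\bar w\in C_c^\infty(\Omega)$ with regular value $u_b$ such that $\{\bar w\ge u_b\}$ consists of $n$ disjoint small balls, and let $\bar u:=P(\bar w)$. For $i\ge2$, let $v_i\in C_c^\infty(\Omega)$ equal $1$ on the $i$-th ball and $0$ on the others. Define

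$$
Ex:=x_1(S^{-1}\bar w+S\bar u)+\sum_{i\ge2}x_i\big(S^{-1}v_i+S(\bar\theta v_i)\big),
$$

and let $X_{\rm ad}$ be a ball around $\bar x:=(1,0,\dots,0)$. Then $w(\bar x)=\bar w$ and $\bar Wh=\sum_ih_iv_i$, where

$$
v_1:=\bar w+(I+K\bar\theta)^{-1}K\big(u_b(1-\bar\theta)\big).
$$

If the balls are small enough, then $v_1>0$ on $\Sigma$. Hence $v_1,\dots,v_n$ are linearly independent on $\Sigma$.

For the rest of this subsection, Assumption 5.1 holds, and we use the notation of Section 4.1.

**Lemma 5.3.** There are $\beta_0>0$, $c_1\in(0,1]$, a set $\Omega_0\subset\Omega$ of positive measure, and a ball $X_0\subset X_{\rm ad}$ around $\bar x$ of radius at most $\beta_0/L$ such that $u_b-u_a\ge2\beta_0$, and the following holds for all $x_0\in X_0$ and $\beta\in(0,\beta_0]$.

(a) We have $|\Gamma|\le C\beta$, and $|\lambda_0|\ge2\beta_0$ on $\Omega_0$.

(b) For each $h\ne0$, there is a set $\Gamma_h\subset\Gamma'$ with $|\Gamma_h|\ge c\beta$ on which $|Wh|\ge c_1|h|$. If $x_0\pm h\in X_0$, then on $\Gamma_h$ the two differences $w(x_0\pm h)-w_0$ have opposite signs and modulus at least $c_1|h|$.

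*Proof.* By Assumption 5.1(b), there is $c_1\in(0,1]$ with $\max_\Sigma|\bar Wh|\ge3c_1|h|$ for all $h$. Cover the compact set $\Sigma$ by finitely many small open boxes, each associated with a bound $u_*$, such that:

- $\bar Wh$ oscillates by at most $c_1|h|$ on the box, for all $h$;
- the derivative of $\bar w-u_*$ along one axis of the box is positive on its closure;
- $\bar w-u_*$ has strictly opposite signs on the two closed faces orthogonal to that axis.

The last two properties persist uniformly for $w(x_0)$ with $x_0$ near $\bar x$. By Fubini's theorem, for each interval $I$ in a fixed neighborhood of $0$, the set $\{w_0-u_*\in I\}$ meets the box in a set of measure between $c|I|$ and $C|I|$. Outside the boxes, $w_0$ stays uniformly away from both bounds.

For small $\beta_0$ and $X_0$, this gives $|\Gamma|\le C\beta$. Since $\lambda(\bar x)$ is continuous and not identically zero, $\Omega_0:=\{|\lambda(\bar x)|\ge3\beta_0\}$ has positive measure for small $\beta_0$. As $\|w_0-\bar w\|_\infty\le\beta_0$, (a) follows.

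Let $\Gamma_h$ be the intersection of $\Gamma'$ with a box containing a maximizer of $|\bar Wh|$ on $\Sigma$. Then $|\Gamma_h|\ge c\beta$, and $|\bar Wh|\ge2c_1|h|$ on $\Gamma_h$. The function $\theta$ agrees with $\bar\theta$ outside $\Gamma(\bar x,3\beta_0)$, and secant slopes between points of $X_0$ can be chosen to do so as well. This set has measure $O(\beta_0)$. By (3.4), for small $\beta_0$, each such $\theta'$ satisfies $\|W_{\theta'}h-\bar Wh\|_\infty\le c_1|h|$. Together with Lemma 3.4(c), this proves (b). ∎

The next lemma shows that distant parameters cannot share a convex piece.

**Lemma 5.4.** There is $C_1>0$ with the following property. If $(x,u),(x',u')\in Z_\varepsilon$ with $x,x'\in X_0$ have their midpoint in $Z_{\varepsilon+\delta}$, then $|x-x'|\le C_1(\varepsilon+\delta)^{1/3}$.

*Proof.* Write $x,x'=x_0\pm h$ with $h\neq0$, and put $v:=u(x)+u(x')-2u(x_0)$. Applying (3.2) to the two points and to their midpoint gives $\|v\|\le4\sqrt{2(\varepsilon+\delta)}$.

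Now use Lemma 5.3(b) with $\beta:=c_1|h|/2\le\beta_0$. Consider a point of $\Gamma_h$ where $u_b<w_0\le u_b+\beta$. There, $u(x_0)=u_b$, one of $u(x),u(x')$ is at most $u_b-\beta$, and the other is at most $u_b$. Hence $|v|\ge\beta$. Points near the lower bound are treated symmetrically. Thus $\|v\|^2\ge c\beta^3$, and the claim follows. ∎

At smaller distances, we use patches of the level set $\{g=\varepsilon\}$ which are curved away from convexity.

**Lemma 5.5.** There are $c_2\in(0,1/(2L)]$ and $c_3>0$ with the following property. Suppose that $\mathbb B(x_0,r)\subset X_0$ and

$$
0<r\le c_2\beta,\qquad\beta\le c_2,\qquad r\beta^2\le c_2\varepsilon,\qquad\varepsilon\le\beta^2 .
$$

Then there is a map $\hat u\colon\mathbb B(x_0,r)\to U_{\rm ad}$ such that all $x,x'$ in this ball satisfy

$$
g(x,\hat u(x))=\varepsilon,\qquad g\Big(\frac{x+x'}2,\frac{\hat u(x)+\hat u(x')}2\Big)\ge\varepsilon+c_3\beta|x-x'|^2 .
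$$

*Proof.* We take $c_2\le\beta_0$ and decrease it finitely many times below. Let $\nu:=1$ where $w_0>(u_a+u_b)/2$, and $\nu:=-1$ elsewhere. Put $s:=Lr\nu1_\Gamma$ and $z:=\nu1_{\Omega_0}$, and note that $\Omega_0\subset\mathcal A$. For $h=x-x_0$ with $|h|\le r$ and $t\in[0,\beta_0]$, define

$$
v(x,t):=u_0+Dh-s-tz .
$$

This control is admissible:

- On $\Gamma$, $u_0$ is within $\beta$ of the nearer bound and is moved away from it by an amount in $[0,2Lr]\subset[0,\beta]$.
- On $\mathcal A$, it is moved inward from a bound by at most $\beta_0$.
- Elsewhere, its distance to the bounds exceeds $\beta$, and it is moved by at most $\beta/2$.

By (4.2),

$$
\gamma(x,t):=g(x,v(x,t))=\langle\lambda_0,s-Dh\rangle+t\langle\lambda_0+Wh,z\rangle+\tfrac12\|s+tz\|_Q^2+R(x). \tag{5.1}
$$

Outside $\mathcal A$, the function $\lambda_0$ is supported in $\Gamma$ and bounded by $\beta$. Since $|\Gamma|\le C\beta$, we obtain

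$$
|D^*\lambda_0|\le C\beta^2,\qquad|\langle\lambda_0,s\rangle|\le Cr\beta^2,\qquad\|s\|_Q^2\le Cr^2\beta .
$$

Together with $R\le0$, this gives $0\le\gamma(x,0)\le Cr\beta^2\le\varepsilon$ for small $c_2$. Moreover, again for small $c_2$,

$$
\partial_t\gamma\ge\tfrac32\beta_0|\Omega_0|-C\|s\|\ge\beta_0|\Omega_0|=:a,\qquad \varepsilon/a\le\beta_0 .
$$

Hence there is a unique $t(x)\in[0,\varepsilon/a]$ with $\gamma(x,t(x))=\varepsilon$. We set $\hat u(x):=v(x,t(x))$.

By (4.5) and Lemma 5.3, $-R$ is strongly convex with modulus $c\beta$, while $R+\frac{C\beta}2|\cdot|^2$ is convex. Thus $R'$ is $C\beta$-Lipschitz, and $|R'(x)|\le C\beta r$. For $t\le\varepsilon/a\le\beta^2/a$, (5.1) therefore gives $|\partial_x\gamma|\le C\beta^2$. Consequently, $\Delta t:=t(x')-t(x)$ satisfies

$$
|\Delta t|\le C\beta^2|x'-x| .
$$

Since $v$ is affine, (5.1) shows that the value of $g$ at the midpoint exceeds $\varepsilon$ by exactly

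$$
R\Big(\frac{x+x'}2\Big)-\frac{R(x)+R(x')}2-\frac{\Delta t}4\langle W(x'-x),z\rangle-\frac{(\Delta t)^2}8\|z\|_Q^2 .
$$

This is at least $(c\beta-C\beta^2)|x'-x|^2$, which proves the claim for small $c_2$. ∎

**Theorem 5.6.** Under Assumption 5.1, there is $\varepsilon_0>0$ such that, for all $\varepsilon\in[0,\varepsilon_0]$ and $\delta\in(0,1]$,

$$
N(\varepsilon,\delta)\ge c\,\frac{(\varepsilon+\delta)^{n/6}}{\delta^{n/2}},\qquad N_X(\varepsilon,\delta)\ge c\min\left\{\frac1{\delta^{n/2}},\ \frac{(\varepsilon+\delta)^{n/3}}{\delta^{2n/3}}\right\}.
$$

The first bound is witnessed by a scattered set.

*Proof.* Let $s:=(\varepsilon+\delta)^{1/3}$. In the ball around $\bar x$ with half the radius of $X_0$, choose at least $cs^{-n}$ points $x_i$ with mutual distances at least $(C_1+2)s$. By Lemma 5.4, the points $(x_i,u(x_i))$ form a scattered set. Since $N\le N_X$, this proves both bounds if $\delta\ge\varepsilon$.

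Now let $\delta<\varepsilon\le\varepsilon_0$, and put $B_i:=\mathbb B(x_i,c_2\varepsilon^{1/3})$. We choose $\varepsilon_0\le c_2^3$ so small that the balls of twice this radius lie in $X_0$. Points of different balls $B_i$ are more than $C_1s$ apart.

To bound $N$, apply Lemma 5.5 on each $B_i$ with $\beta:=\varepsilon^{1/3}$ and $r:=c_2\beta$. Define $\rho$ by $c_3\beta\rho^2=2\delta$. Choose at least $(r/\rho)^n\ge c(\varepsilon/\delta)^{n/2}$ points $x\in B_i$ with mutual distances at least $\rho$. The resulting points $(x,\hat u(x))$ from all balls form a scattered set, by Lemma 5.5 within each ball and by Lemma 5.4 across balls. Its cardinality is at least $c\varepsilon^{-n/3}(\varepsilon/\delta)^{n/2}=c\varepsilon^{n/6}\delta^{-n/2}$.

To bound $N_X$, let $T$ be a cell. By Lemma 5.4, it meets at most one ball $B_i$. Let $x\ne x'$ lie in $T\cap B_i$, and put

$$
x_0:=\frac{x+x'}2,\qquad r:=\frac{|x-x'|}2,\qquad\beta:=\min\{c_2,(c_2\varepsilon/r)^{1/2}\}.
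$$

Since $r\le c_2\varepsilon^{1/3}$, we have $\beta\ge\varepsilon^{1/3}$, and all hypotheses of Lemma 5.5 hold. As $T$ is a cell, the lemma yields $4c_3\beta r^2\le\delta$. Hence

$$
r\le C\varrho,\qquad\varrho:=\max\{\delta^{1/2},(\delta^2/\varepsilon)^{1/3}\}.
$$

So $T\cap\bigcup_iB_i$ lies in a ball of volume at most $C\varrho^n$. The volume of $\bigcup_iB_i$ is at least $c$, and therefore $N_X\ge c\varrho^{-n}$. ∎

A *mixed-integer convex model* with $k$ integer variables is a convex set $\mathcal C\subset\mathbb R^n\times L^2(\Omega)\times\mathcal W\times\mathbb R^k$, where $\mathcal W$ is any vector space, with the following property: the points of $\mathcal C$ whose last component lies in $\mathbb Z^k$ project onto a set between $Z_\varepsilon$ and $Z_{\varepsilon+\delta}$.

**Corollary 5.7.** In the situation of Theorem 5.6, the least number of integer variables in a mixed-integer convex model is

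$$
\frac n2\log_2\frac1\delta-\frac n6\log_2\frac1{\varepsilon+\delta}+O(1).
$$

*Proof.* We argue as in [14]. Label the sets $C_i$ of an optimal cover by distinct vectors $a_i\in\{0,1\}^k$, where $k=\lceil\log_2N\rceil$. Then $\operatorname{conv}\bigcup_i(C_i\times\{a_i\})$ is a model, and Theorem 4.3 gives the upper bound.

Conversely, lift a scattered set to a given model. Two lifts cannot have integer components which agree modulo $2$, since their midpoint would then project into $Z_{\varepsilon+\delta}$. So the scattered set has at most $2^k$ elements, and Theorem 5.6 gives the lower bound. ∎

### 5.2 Arbitrarily many parameters

The constants above depend on $n$. At fixed accuracy, however, the smoothing property of $S$ limits the size of a cover regardless of $n$.

**Theorem 5.8.** In the Poisson setting, fix $\Omega$, $\sigma$, and constant bounds $u_a<u_b$. For $\Lambda>0$, let $N^*(\varepsilon,\delta)$ be the supremum of $N(\varepsilon,\delta)$ over all $n$, $E$, and $X_{\rm ad}$ with $\|Ex\|\le\Lambda$ on $X_{\rm ad}$. If $\Lambda$ is large enough, then, for all sufficiently small $\varepsilon\ge0$ and $\delta>0$,

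$$
c\,\delta^{-d/4}\le\log N^*(\varepsilon,\delta)\le C\,\delta^{-d/4}.
$$

The same holds with $N_X$ in place of $N$.

*Proof.* By Weyl's law, $qX_{\rm ad}$ lies in an ellipsoid with semiaxes at most $C\Lambda k^{-2/d}$, $k\in\mathbb N$. For $t\le1$, such an ellipsoid is covered by $\exp(Ct^{-d/2})$ balls of radius $t$, see [6, Section 1.3]. Proposition 3.5 gives the upper bound for $N_X$, and hence for $N$.

For the lower bound, choose $w_0\in C_c^\infty(\Omega)$ equal to $u_b$ on a cube and to $u_b+1$ on a ball $\Omega_0$. Divide the cube into $J$ subcubes of side length $\rho$ with corners $\omega_j$. Fix a nonzero function $0\le\eta\in C_c^\infty((0,1)^d)$, and put $\eta_j:=\rho^2\eta((\cdot-\omega_j)/\rho)$. For $\iota\in\{-1,1\}^J$ and small $\rho$, let

$$
w_\iota:=w_0+\sum_j\iota_j\eta_j,\qquad u_\iota:=P(w_\iota)=P(w_0)+\sum_j\frac{\iota_j-1}2\,\eta_j .
$$

Both expressions are affine in $\iota$. With $n:=J+1$, $X_{\rm ad}:=[-1,1]^J\times\{1\}$, and $x_\iota:=(\iota,1)$, there is thus a linear map $E$ with $Ex_\iota=S^{-1}w_\iota+Su_\iota$. The functions $\Delta\eta_j$ are uniformly bounded and have disjoint supports. So $\|Ex\|$ is bounded on $X_{\rm ad}$ independently of $\rho$. By construction, $u(x_\iota)=u_\iota$, $w(x_\iota)=w_\iota$, and $\lambda(x_\iota)=1$ on $\Omega_0$.

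Let $z:=1_{\Omega_0}$, and define $t\ge0$ by $t|\Omega_0|+\frac{t^2}2\|z\|_Q^2=\varepsilon$. For small $\varepsilon$, the control $u_\iota-tz$ is admissible, and $g(x_\iota,u_\iota-tz)=\varepsilon$ by (3.2).

Let $(\hat x,\hat u)$ be the midpoint of $(x_\iota,u_\iota)$ and $(x_{\iota'},u_{\iota'})$. Then $q\hat x-Q\hat u=1$ on $\Omega_0$, so (3.1) gives

$$
g(\hat x,\hat u-tz)=\varepsilon+g(\hat x,\hat u).
$$

Put $\hat w:=q\hat x-K\hat u=(w_\iota+w_{\iota'})/2$. On each subcube with $\iota_j\neq\iota_j'$, we have $P(\hat w)-\hat u=\eta_j/2$. Moreover,

$$
\|P(\hat w)-\hat u\|\le\|P(\hat w)-P(w(\hat x))\|+\|u(\hat x)-\hat u\|\le(1+\|K\|)\,\|\hat u-u(\hat x)\| .
$$

If $\iota$ and $\iota'$ differ in at least $J/4$ entries, (3.2) therefore yields $g(\hat x,\hat u)\ge cJ\rho^{4+d}\ge c\rho^4$.

By the Chernoff bound [2, Appendix A], a Hamming ball of radius $J/4$ contains at most a fraction $e^{-J/8}$ of all sign vectors. Greedy selection thus gives at least $e^{J/8}$ sign vectors which differ pairwise in at least $J/4$ entries. Choose $\rho$ of order $\delta^{1/4}$ with $c\rho^4>\delta$. The corresponding points $(x_\iota,u_\iota-tz)$ form a scattered set, and $J\ge c\delta^{-d/4}$. ∎

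## 6 Conclusion

We determined the order of the number of convex pieces in a relaxed inverse optimal control problem with box constraints. It is $(\varepsilon+\delta)^{n/6}\delta^{-n/2}$ for nondegenerate Poisson instances, and it is never larger under Assumption 3.1. In particular, $O(\varepsilon^{-n/3})$ convex problems suffice to find a feasible point of (IOC$_\varepsilon$) whose objective value does not exceed the unrelaxed optimum. For $\delta\ll\varepsilon\ll1$, an optimal cover must subdivide the controls as well as the parameters.

The lower bounds concern covers of the whole feasible set, which serve all objective functions at once. They do not limit methods which discard pieces by using a particular objective. We have also not treated admissible control sets other than boxes, for which the estimate (4.3) and the proof of Proposition 4.2 are not available.
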